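# Logarithmic convergence rates in the integer approximation of elliptic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**
The convergence theory of the combinatorial integral approximation requires a compactness property of the control-to-state operator. This property fails if the control selects the material in an elliptic equation, as it does in topology optimization. We study how well controls on a grid approximate measurable ones in this case. For finitely many symmetric positive definite material tensors in dimension $d\ge2$, including linear elasticity, we prove that the error is bounded by a power of $1/|\log h|$, where $h$ is the largest cell diameter. The bound holds for Dirichlet problems on Lipschitz domains, for all loads at once, and for the local volume fractions. It rests on a quantitative description of the G-closure: every effective tensor lies within $C(\log N)^{-1/7}$ of that of a periodic composite with $N^d$ pixels. A logarithmic rate cannot be avoided in general. For three orientations of one crystal in three dimensions, we exhibit a constant relaxed control whose best approximation by periodic pixel composites has error $(\log N)^{-2+o(1)}$. The general upper bounds are existence results and do not provide an efficient algorithm.

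**Keywords** Mixed-integer optimal control · Topology optimization · G-closure · Convergence rates

**Mathematics Subject Classification** 35B27 · 41A25 · 49J45 · 49M25 · 90C11

## 1 Introduction

We study optimization problems of the form

$$
\inf_a\ j(K(a),\omega^a)\quad\text{s.t.}\quad a(x)\in\{\xi_1,\dots,\xi_M\}\ \text{ for a.a. }x\in\Omega. \tag{P}
$$

The $\xi_i$ are material tensors, and $\omega^a_i$ is the indicator function of $\{a=\xi_i\}$. The operator $K(a)$ maps a load $f\in L^2(\Omega,\mathbb R^m)$ to the solution of

$$
-\operatorname{div}(a\nabla u)=f,\qquad u\in H^1_0(\Omega,\mathbb R^m).
$$

The objective may thus involve any number of loads as well as the amount and location of each material. In computations, $a$ is constant on the cells of a grid. We ask how much this restriction costs.

The combinatorial integral approximation (CIA) answers such questions by rounding a relaxed control [20]. Kirches, Manns and Ulbrich [11] showed that it converges whenever the control-to-state operator turns weak\* convergence into norm convergence. They also proved algebraic rates for the controls in $H^{-1}$. As they point out, their hypothesis excludes the control of a diffusion coefficient considered in [6].

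For (P), the limit of the states depends on the microstructure of the controls. The effective tensors of all microstructures form the *G-closure* [1,15]. This set is known explicitly only in special cases, and laminates do not exhaust it in general; see [15, Chap. 31] and the recent preprint [23]. Error estimates for laminates, such as [7], therefore do not answer the question. Casado-Díaz, Castro, Luna-Laynez and Zuazua [4] proved convergence rates for two materials in one dimension. We know of no earlier rate for arbitrary materials in higher dimensions.

Rates need not be algebraic. For the Tartar square, Winter [22] and Chipot [5] obtained upper bounds of the form $\exp(-c|\log h|^{1/2})$. Rüland and Tribuzio [19] proved a nearly matching lower bound, with a surface energy in place of the grid. Raiţă, Rüland and Tissot [18] treated an analogue for divergence-free fields. These rates are still faster than every power of $1/|\log h|$.

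### 1.1 Contributions

Let $d\ge2$, and let the materials be symmetric and positive definite.

First, periodic composites with $N^d$ pixels approximate the entire G-closure, together with the volume fractions, up to $C(\log N)^{-1/7}$ (Corollary 3.6). The proof requires no information about optimal microstructures.

Second, on every grid of a bounded Lipschitz domain with cell diameters at most $h$, every measurable control can be rounded with error $C|\log h|^{-1/(10d+20)}$ (Theorem 4.1). The error is measured in the operator norm for $K(a)$ and in $H^1(\Omega)^*$ for $\omega^a$. This bounds the optimality gap of (P) for Lipschitz objectives.

Third, no bound of this generality can decay faster than every power of $1/|\log h|$ (Theorem 5.3). Our example has three anisotropic materials in $d=3$, and we determine its exponent on the periodic cell. In the worst case, the number of pixels needed for accuracy $\varepsilon$ is therefore exponential in a power of $1/\varepsilon$.

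The main step is to compress a microstructure with arbitrarily many length scales. We show that an average of discrete value functions almost satisfies Jensen's inequality for fields with a bounded range of scales. An additive error could not be summed over infinitely many scales. Superposing random translates of a field makes the error proportional to the energy of that field, and such errors can be summed.

Several tools are borrowed:

- Sums of energies and complementary energies are standard in the theory of composites [8,15], and our value functions resemble the iteration of Kohn and Strang [12].
- Mollifying a discrete value function follows Krylov [13]. The resulting Hessian bound adapts an argument of Ball, Kirchheim and Kristensen [3]. The comparison of sums is Lindeberg's replacement argument.
- Sect. 4 uses coarse-graining ideas presented in [2].
- Our example is a degenerate version of the three-matrix configuration of Garroni and Nesi [9]; see [17] for its qualitative relaxation. The lower bound uses Tartar's product function [21] and Müller's comparison of Haar coefficients with Riesz transforms [16].

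### 1.2 Structure of the article

Sect. 2 contains the assumptions and the relaxation. Sect. 3 treats the unit cell, and Sect. 4 transfers the result to (P). Sect. 5 proves the lower bound, and Sect. 6 lists what remains open. Two auxiliary estimates are proved in the appendix.

### 1.3 Notation

We write $Q=(0,1)^d$, $\mathbb M=\mathbb R^{m\times d}$ and $\langle F\rangle=(1+|F|^2)^{1/2}$. The $L^2$-norm is $\|\cdot\|$, or $\|\cdot\|_P$ on a set $P$. The mean of $z$ over $P$ is $z_P$. The set $\mathcal P(N)$ consists of the controls on $Q$ that are constant on the $N^d$ cubes of side $1/N$, called *pixels*. Constants $c,C>0$ depend only on $d$, $m$, the materials and $\Omega$, unless stated otherwise.

## 2 Standing assumptions and relaxation

**Assumption 1**

1. $d\ge2$, $m\ge1$, and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain.
2. $\xi_1,\dots,\xi_M$ are distinct symmetric positive definite linear maps on $\mathbb M$.

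A *rounding grid* of size $h$ is a finite Borel partition of $\Omega$ into cells of diameter at most $h$. We measure distances between pairs $(K(a),\omega^a)$ by

$$
\varrho(a,b)=\|K(a)-K(b)\|_{L^2\to L^2}+\|\omega^a-\omega^b\|_{H^1(\Omega)^*}.
$$

Let $\mathcal F$ be the closure of the set of these pairs. For continuous $j$, the relaxation of (P) is the minimization of $j$ over $\mathcal F$.

For a control $a$ on $Q$, let $\theta(a)=\int_Q\omega^a$, and let $A(a)$ be the homogenized tensor of its periodic extension. The G-closure $\mathcal G$ is the closure of the set of pairs $(A(a),\theta(a))$.

We treat gradients and fluxes together. Let $\mathcal Z_\#$ be the space of $Q$-periodic $L^2$-fields $z=(e,s)$ with values in $\mathbb M^2$ and mean zero such that $e$ is a gradient and $\operatorname{div}s=0$. Each has the form

$$
z=\mathcal B\varphi:=(\nabla v,\operatorname{div}\Psi),\qquad |\hat\varphi(p)|\le C|\hat z(p)|/|p|\quad(p\in\mathbb Z^d\setminus\{0\}). \tag{2.1}
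$$

Here $\varphi=(v,\Psi)$ has mean zero, and $\Psi$ consists of one skew-symmetric matrix for each row of $s$. Row by row, one takes $\hat\Psi=(\hat s\otimes p-p\otimes\hat s)/(2\pi i|p|^2)$. For a cube $P$, let $\mathcal Z_0(P)$ be the $L^2$-closure of $\{\mathcal B\varphi:\varphi\in H_0^1(P)\}$.

With $\mathbf a=\operatorname{diag}(a,a^{-1})$, define a symmetric map on $\mathbb M^2$ by

$$
\mathbf A_\#(a)F\cdot F=\min_{z\in\mathcal Z_\#}\int_Q\mathbf a(F+z)\cdot(F+z).
$$

Define $\mathbf A_0(a)$ in the same way with $\mathcal Z_0(Q)$ in place of $\mathcal Z_\#$. The primal and dual cell formulas [1] give

$$
\operatorname{diag}\big(A(a),A(a)^{-1}\big)=\mathbf A_\#(a)\le\mathbf A_0(a)\le CI. \tag{2.2}
$$

We also use Meyers' estimate [14], [10, Chap. 6]. There is $q>2$ such that $\|\nabla K(a)f\|_{L^q}\le C\|f\|$ for all controls $a$. The analogous bound holds for periodic cell problems. With $\kappa=1/2-1/q$, Hölder's inequality gives

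$$
\|\nabla K(a)f\|_S\le C|S|^\kappa\|f\|. \tag{2.3}
$$

Consequently, changing a control on a set $S$ changes $K(a)$ and $A(a)$ by at most $C|S|^\kappa$.

**Remark 2.1** Suppose that a control is constant on the cubes of a lattice of mesh $l$, and that $h\le l^2\le1$. Assign $\xi_1$ to those cells of a grid of size $h$ that are not contained in one cube. This produces a control on the grid and affects a set of measure at most $C\sqrt h$. The resulting error is at most $Ch^{\kappa/2}$.

**Remark 2.2** Linear elasticity is covered. Add $t((\operatorname{tr}F)^2-\operatorname{tr}(F^2))$ to the energy of every material. For small $t>0$, the new forms are positive definite on all matrices. The added term is a null Lagrangian, so $K(a)$ is unchanged and $A(a)$ is shifted by a fixed tensor.

## 3 Approximation arguments on the unit cell

Let $\varepsilon\le1/2$ be the reciprocal of an integer, and put

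$$
n=\varepsilon^{-5},\qquad \Lambda=2^{\varepsilon^{-2}},\qquad N=n^2\Lambda.
$$

In this section, $F$ and the fields take values in $\mathbb W=(\mathbb M^2)^D$, where $D=2md$. The constraints defining $\mathcal Z_\#$ and $\mathcal Z_0$ apply to each of the $D$ components, and energies are summed over them. A *test field* is a field $X\in\mathcal Z_\#$ of periodic class $H^1$. For such fields we set

$$
\nu(X)=\|X\|^2+\Lambda^{-2}\|\nabla X\|^2.
$$

### 3.1 Value functions

Fix $\ell\in\mathbb R^M$ with $|\ell|\le1$, and define

$$
g_k(F)=\min_{b\in\mathcal P(N^k)}\big(\mathbf A_0(b)F\cdot F+\ell\cdot\theta(b)\big),\qquad \bar g=\frac1n\sum_{k=0}^{n-1}g_k.
$$

The sequence $g_k$ decreases, and $g_0(F)=\min_i(\operatorname{diag}(\xi_i,\xi_i^{-1})F\cdot F+\ell_i)$. Each $g_k$ is a minimum of uniformly bounded quadratic polynomials without linear terms. Hence $C_0|F|^2-g_k(F)$ is convex for some fixed $C_0$, and

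$$
|g_k(F)|\le C\langle F\rangle^2,\qquad |g_k(F)-g_k(F')|\le C(|F|+|F'|)|F-F'|. \tag{3.1}
$$

The function $\bar g$ has the same properties.

**Lemma 3.1** *For every $F$ and every test field $X$,*

$$
\int_Q\bar g(F+X)\ge\bar g(F)-C\varepsilon^5\big(\langle F\rangle^2+\nu(X)\big). \tag{3.2}
$$

*Proof* Write $X=\mathcal B\varphi$ as in (2.1). Divide $Q$ into $n^d$ equal cubes, and call those that touch $\partial Q$ outer cubes. Choose $\zeta\in C_c^\infty(Q,[0,1])$ with $|\nabla\zeta|\le Cn$ and $\zeta=1$ on the inner cubes. Set

$$
Y=F+\mathcal B\big(n^{-1}\zeta\,\varphi(n\,\cdot)\big).
$$

On the inner cubes, $Y=F+X(n\,\cdot)$. The integral of $\langle Y\rangle^2$ over the outer cubes is at most $Cn^{-1}(\langle F\rangle^2+\|X\|^2)$. We fill the outer cubes with $\xi_1$.

Divide the inner cubes into cubes $P$ of side $1/N$. In each $P$, place a rescaled control that attains $g_k(Y_P)$, and add its minimizing field from $\mathcal Z_0(P)$ to $Y$. That field has norm at most $C\|Y\|_P$. By (3.1), the cost on $P$ is at most

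$$
\int_Pg_k(Y)+C\|Y\|_P\|Y-Y_P\|_P.
$$

Poincaré's inequality gives $\sum_P\|Y-Y_P\|_P^2\le C(n/N)^2\|\nabla X\|^2\le Cn^{-2}\nu(X)$. The assembled control belongs to $\mathcal P(N^{k+1})$, so

$$
g_{k+1}(F)\le\int_Qg_k(F+X)+Cn^{-1}\big(\langle F\rangle^2+\nu(X)\big).
$$

Average over $k=0,\dots,n-1$ and use $g_0(F)-g_n(F)\le C\langle F\rangle^2$. ∎

**Lemma 3.2** *There is $g\in C^\infty(\mathbb W)$ such that*

$$
|g(F)-\bar g(F)|\le C\varepsilon\langle F\rangle^2,\qquad |D^2g(F)|\le C,\qquad |D^3g(F)|\le\frac C{\varepsilon\langle F\rangle}, \tag{3.3}
$$

*and such that every test field satisfies*

$$
\int_Qg(F+X)\ge g(F)-C\varepsilon^5\langle F\rangle^2-C\varepsilon\,\nu(X). \tag{3.4}
$$

*Proof* Let $t\ge\varepsilon\langle F\rangle/4$. We first show that $\bar g$ is within $Ct^2$ of an affine function on the ball $B(F,2t)$.

The function $Y\mapsto C_0|Y|^2-\bar g(F+Y)$ is convex. Subtracting a supporting affine function at $0$ gives a convex function $H\ge0$ with $H(0)=0$. Let $v$ be a coordinate unit vector of $\mathbb W$. Since $d\ge2$, there is an index $i$ such that $X=\tau v\sin(2\pi x_i)$ is a test field. For $\tau\ge t$, (3.2) yields $\int_QH(X)\le C\tau^2$.

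The function $H$ is nondecreasing along rays, and each set $\{\pm\sin(2\pi x_i)\ge1/2\}$ has measure $1/3$. Therefore $H(\pm\tau v/2)\le C\tau^2$. For $\tau=4t\sqrt{\dim\mathbb W}$, the convex hull of these points contains $B(0,2t)$. This proves the assertion.

Let $\rho$ be a smooth even probability density supported in the unit ball, and set

$$
G(F,t)=\int\bar g(F+tY)\rho(Y)\,dY.
$$

This operation preserves affine functions. In the region $t\ge\varepsilon\langle F\rangle/4$, it follows that $|\partial_tG|\le Ct$, and that the derivatives of $G$ of orders two and three are bounded by $C$ and $C/t$. Put $t(F)=\varepsilon\langle F\rangle$ and $g(F)=G(F,t(F))$. Since $|D^it(F)|\le C\varepsilon\langle F\rangle^{1-i}$ for $i\le3$, the chain rule and (3.1) give (3.3).

Now fix $F$, and let $t_0=t(F)$ and $L=\partial_tG(F,t_0)Dt(F)$. We claim that

$$
|g(F+Y)-G(F+Y,t_0)-L\cdot Y|\le C\varepsilon|Y|^2\qquad(Y\in\mathbb W). \tag{3.5}
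$$

Suppose first that $|Y|\le\langle F\rangle/2$. The difference of the first two terms is $\int_{t_0}^{t(F+Y)}\partial_tG(F+Y,t)\,dt$. The integrand equals $\partial_tG(F,t_0)+O(|Y|)$. The signed length of the interval is at most $\varepsilon|Y|$ in modulus and equals $Dt(F)\cdot Y+O(\varepsilon|Y|^2/\langle F\rangle)$. This gives (3.5).

If $|Y|>\langle F\rangle/2$, the first two terms are both within $C\varepsilon|Y|^2$ of $\bar g(F+Y)$ by (3.1). Also $|L|\le C\varepsilon^2\langle F\rangle$, so (3.5) holds again.

Finally, apply (3.2) at the points $F+t_0Y$ and integrate against $\rho$. This gives (3.2) at $F$ for the function $G(\cdot,t_0)$. Since $X$ has mean zero, (3.5) implies (3.4). ∎

### 3.2 Removal of the additive error

Let $R(F,Y)=g(F+Y)-g(F)-Dg(F)\cdot Y$. The Hessian bound gives

$$
|R(F,Y)|\le C|Y|^2,\qquad |R(F',Y)-R(F,Y)|\le C|F'-F||Y|. \tag{3.6}
$$

We also have

$$
|R(F',Y)-R(F,Y)|\le C\,\frac{|F'-F|}{\varepsilon\langle F\rangle}\,|Y|^2. \tag{3.7}
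$$

This follows from (3.3) if $|Y|$ and $|F'-F|$ are at most $\langle F\rangle/4$, and from (3.6) otherwise.

**Lemma 3.3** *For every $F$ and every test field $X$, we have $\int_QR(F,X)\ge-C\varepsilon\,\nu(X)$.*

*Proof* Let $\nu=\nu(X)>0$. If $\nu\ge\varepsilon^4\langle F\rangle^2$, the claim follows from (3.4). Otherwise choose an integer $J$ with

$$
\varepsilon^4\langle F\rangle^2\le J\nu\le2\varepsilon^4\langle F\rangle^2.
$$

Let $y_1,\dots,y_J$ be independent and uniformly distributed in $Q$. Put $X_i=X(\cdot+y_i)$ and $S_i=X_1+\dots+X_i$. Every realization of $S_J$ is a test field.

At each point $x$, the vectors $X_i(x)$ are independent and centered, and each has the distribution of $X$ on $Q$. Their gradients are independent and centered as well. Thus $\mathbb E\,\nu(S_J)=J\nu$ and $\mathbb E|S_i(x)|\le2\varepsilon^2\langle F\rangle$. By (3.4), telescoping and (3.7),

$$
\begin{aligned}
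-C\varepsilon J\nu&\le\mathbb E\int_Qg(F+S_J)-g(F)
=\sum_{i=1}^J\mathbb E\int_QR(F+S_{i-1},X_i)\\
&\le J\int_QR(F,X)+C\varepsilon J\nu.
\end{aligned}
$$

Divide by $J$. ∎

### 3.3 Summation over all scales

**Lemma 3.4** *For every $F$ and every $z\in\mathcal Z_\#$, we have $\int_Qg(F+z)\ge g(F)-C\varepsilon\|z\|^2$.*

*Proof* For $\tau\in[0,1]$ and $k\ge0$, let

$$
r_k=\Lambda^{k-\tau},\qquad \beta_k=\sum_{p\ne0}|\hat z(p)|^2\min\{|p|/r_k,\ r_k/|p|\}^2.
$$

The integral of $\sum_k\beta_k$ over $\tau$ is at most $\|z\|^2/\log\Lambda$. We can therefore fix $\tau$ with

$$
\sum_k\beta_k\le C\varepsilon^2\|z\|^2. \tag{3.8}
$$

Let $w_k$ be the part of $z$ with frequencies $r_k\le|p|<r_{k+1}$. Fix $k$ and abbreviate $r=r_k$, $\beta=\beta_k$, $w=w_k=\mathcal B\varphi$ and $y=F+\sum_{i<k}w_i$. By (2.1),

$$
\|\nabla y\|^2\le Cr^2\beta,\quad r^2\|\varphi\|^2\le C\min\{\beta,\|w\|^2\},\quad \|\nabla\varphi\|\le C\|w\|,\quad \|\nabla^2\varphi\|\le Cr\Lambda\|w\|. \tag{3.9}
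$$

Integration by parts gives $|\int_QDg(y)\cdot w|\le C\|\nabla y\|\|\varphi\|\le C\beta$.

To estimate $\int_QR(y,w)$, consider the cubes $P=x_0+r^{-1}Q$. Let $\zeta\in C_c^\infty(P,[0,1])$ equal one outside a boundary layer $\Sigma$ of relative measure $C\varepsilon$, with $|\nabla^i\zeta|\le C(r/\varepsilon)^i$ for $i=1,2$. Put $X=\mathcal B(\zeta\varphi)$. Since $X=w$ on $P\setminus\Sigma$, (3.6) gives

$$
R(y,w)\ge R(y_P,X)-C|y-y_P||w|-C\,\mathbf 1_\Sigma\,(|w|^2+|X|^2)\quad\text{on }P.
$$

Take the mean over $P$, and then average over $x_0\in Q$. The left side becomes $\int_QR(y,w)$. The three terms on the right are estimated as follows.

- The field $X$, rescaled to $Q$, is a test field. By (3.9) and $\Lambda\ge\varepsilon^{-2}$, the average of its $\nu$ is at most $C(\|w\|^2+\beta/\varepsilon)$. Lemma 3.3 therefore bounds the first term from below by $-C(\varepsilon\|w\|^2+\beta)$.
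- By Poincaré's inequality, the second term is at least $-C\sqrt\beta\,\|w\|$.
- Since $|X|\le|w|+Cr|\varphi|/\varepsilon$, the third term is at least $-C(\varepsilon\|w\|^2+\beta/\varepsilon)$.

Altogether,

$$
\int_Qg(y+w)-\int_Qg(y)\ge-C\varepsilon\|w\|^2-C\beta/\varepsilon.
$$

Sum over $k$ and use (3.8) and $\sum_k\|w_k\|^2=\|z\|^2$. The left side telescopes to the required limit, because $\sum_kw_k=z$ in $L^2$ and $D^2g$ is bounded. ∎

### 3.4 Approximation of the G-closure

**Theorem 3.5** *Let Assumption 1 hold. There is an integer $N_\varepsilon$ with $\log N_\varepsilon\le C\varepsilon^{-7}$ such that every measurable control $a$ on $Q$ admits $b\in\mathcal P(N_\varepsilon)$ with*

$$
\mathbf A_0(b)\le\mathbf A_\#(a)+C\varepsilon I,\qquad|\theta(b)-\theta(a)|\le C\varepsilon. \tag{3.10}
$$

*Proof* Let $\mathcal C$ be the convex hull of the pairs $(\mathbf A_0(b)+S,\theta(b))$ with $b\in\mathcal P(N^n)$ and $S$ symmetric positive semidefinite. This set is closed. Let $\delta$ be its distance from $(\mathbf A_\#(a),\theta(a))$.

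If $\delta>0$, there is a separating unit vector $(B,\ell)$. Its first component must be positive semidefinite, so $B=\sum_{i=1}^DF_i\otimes F_i$ for some $F\in\mathbb W$ with $|F|\le C$. In terms of the value functions for this $\ell$, separation means

$$
g_n(F)\ge\mathbf A_\#(a)F\cdot F+\ell\cdot\theta(a)+\delta.
$$

Let $z\in\mathcal Z_\#$ be the minimizer for $\mathbf A_\#(a)F\cdot F$. Then $\|z\|\le C$. From $g_n\le\bar g\le g_0$, (3.3) and Lemma 3.4, we obtain

$$
g_n(F)\le g(F)+C\varepsilon\le\int_Qg_0(F+z)+C\varepsilon\le\mathbf A_\#(a)F\cdot F+\ell\cdot\theta(a)+C\varepsilon.
$$

Hence $\delta\le C\varepsilon$.

By Carathéodory's theorem, (3.10) holds for a convex combination of at most $C$ pairs $(\mathbf A_0(b_i),\theta(b_i))$ with $b_i\in\mathcal P(N^n)$. Round the weights to multiples of $\varepsilon^d$ that sum to one. Divide $Q$ into cubes of side $\varepsilon$, and fill them with rescaled copies of the $b_i$ in these proportions. The minimizing fields on the small cubes add up to a field in $\mathcal Z_0(Q)$. Thus the resulting control satisfies (3.10), with $N_\varepsilon=N^n/\varepsilon$. ∎

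From now on, $N$ denotes an arbitrary integer.

**Corollary 3.6** *Let Assumption 1 hold, and let $N\ge2$. The Hausdorff distance between $\mathcal G$ and $\{(A(b),\theta(b)):b\in\mathcal P(N)\}$ is at most $C(\log N)^{-1/7}$.*

*Proof* By (2.2) and (3.10), we have $A(b)\le A(a)+C\varepsilon I$ and $A(b)^{-1}\le A(a)^{-1}+C\varepsilon I$. Hence $|A(b)-A(a)|\le C\varepsilon$. For large $N$, choose $\varepsilon$ of order $(\log N)^{-1/7}$ with $\sqrt d\,N_\varepsilon^2\le N$, and apply Remark 2.1. For bounded $N$, enlarge $C$. ∎

**Remark 3.7** For rational materials, $\mathcal G$ is therefore a computable compact set. Indeed, $\mathcal P(N)$ is finite, and Galerkin approximations of the primal and dual cell problems enclose each $A(b)$ to any accuracy.

## 4 Convergence rate on rounding grids

A measurable control need not have separated length scales. However, finitely many states cannot oscillate appreciably at every scale. We apply Theorem 3.5 at a scale where their oscillation is small.

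**Theorem 4.1** *Let Assumption 1 hold, and let $0<h\le1/2$. For every rounding grid of size $h$ and every measurable control $a$ on $\Omega$, there is a control $b$ that is constant on each cell and satisfies*

$$
\varrho(a,b)\le C|\log h|^{-1/(10d+20)}.
$$

*Proof* Let $\varepsilon$ be the reciprocal of a large integer, and put $J=\varepsilon^{-d}$, $\lambda=\varepsilon^{d+2}$ and $n_1=\lambda^{-5}$.

*Step 1: Choice of the scale.* Let $f_1,\dots,f_J$ be the first orthonormal eigenfunctions of the Dirichlet Laplacian. Comparison with a cube containing $\Omega$ shows that the next eigenvalue is at least $cJ^{2/d}$. Hence $\|K(b)f\|\le C\varepsilon\|f\|$ for every control $b$ and every $f$ orthogonal to $f_1,\dots,f_J$. It suffices to consider loads $f$ in their span with $\|f\|\le1$.

For such a load, write $u=K(a)f$, $\sigma=a\nabla u$ and $z=(\nabla u,\sigma)$. Extend $z$ by zero, and let $z^i$ be the field belonging to $f_i$. For a cube $P$ of side $l$, define

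$$
[z]_P=\sup\Big\{\int_P(z-z_P)\cdot\psi:\ \psi\in H^1(P),\ l\|\nabla\psi\|_P\le1\Big\}.
$$

Let $\Sigma_P$ be the set of points of $P$ within distance $\lambda l$ of $\partial P$.

We average over translations of the dyadic lattices and over the side lengths $l=2^{-k}$ with $n_1\le k<2n_1$. By Lemma A.1, one of these lattices satisfies

$$
\sum_{i,P}[z^i]_P^2\le CJ/n_1,\qquad\sum_{i,P}\|z^i\|_{\Sigma_P}^2\le C\lambda J.
$$

From now on, $P$ ranges over its cubes that are contained in $\Omega$. For every load under consideration, the Cauchy–Schwarz inequality gives

$$
\sum_P\eta_P^2\le C\varepsilon^2,\qquad\eta_P:=\lambda^{-2}[z]_P+\|z-z_P\|_{\Sigma_P}+l\|f\|_P. \tag{4.1}
$$

Let $A_P$ be the homogenized tensor of $a|_P$. Define $b$ on each $P$ by applying Theorem 3.5 to $a|_P$. Put $b=\xi_1$ on the rest of $\Omega$, which has measure at most $Cl$. The control $b$ does not depend on $f$.

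*Step 2: Mean fluxes for $a$.* Let $w$ solve the periodic cell problem for $a|_P$ with mean gradient $F\in\mathbb M$. Its flux $\pi=a\nabla w$ is divergence-free and has mean $A_PF$. Since $\sigma\cdot\nabla w=\nabla u\cdot\pi$, Lemma A.2 yields

$$
|P|^{1/2}\,|\sigma_P-A_P(\nabla u)_P|\le C\eta_P. \tag{4.2}
$$

*Step 3: Mean fluxes for $b$.* Now let $\|f'\|\le1$, $w=K(b)f'$ and $\pi=b\nabla w$. For $F\in\mathbb M$, let $(e,s)\in\mathcal Z_0(P)$ be the minimizing field for $b|_P$ at $(F,A_PF)$. The fields $e$ and $s$ are orthogonal and have mean zero. Expanding the square and using (3.10), we find

$$
\|b^{1/2}(F+e)-b^{-1/2}(A_PF+s)\|_P^2\le C\varepsilon|P||F|^2.
$$

Pair the field inside this norm with $b^{1/2}\nabla w$. We have $\int_Ps\cdot\nabla w=0$ and $|\int_P\pi\cdot e|\le Cl\|f'\|_P\|e\|_P$, where $\|e\|_P\le C|P|^{1/2}|F|$. Therefore

$$
|P|^{1/2}\,|\pi_P-A_P(\nabla w)_P|\le C\big(\sqrt\varepsilon\,\|\nabla w\|_P+l\|f'\|_P\big). \tag{4.3}
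$$

*Step 4: Comparison.* By symmetry,

$$
\int_\Omega f'\cdot(K(b)-K(a))f=\int_\Omega\sigma\cdot\nabla w-\nabla u\cdot\pi.
$$

By Lemma A.2, the integral over $P$ on the right differs from

$$
|P|\Big[\big(\sigma_P-A_P(\nabla u)_P\big)\cdot(\nabla w)_P-(\nabla u)_P\cdot\big(\pi_P-A_P(\nabla w)_P\big)\Big]
$$

by at most $C\eta_P(\|\nabla w\|_P+l\|f'\|_P)$. By (4.1)–(4.3), the sum over $P$ is at most $C\sqrt\varepsilon$ in modulus. The rest of $\Omega$ contributes at most $Cl^\kappa\le C\varepsilon$ by (2.3).

Moreover, (3.10) and Poincaré's inequality give $\|\omega^a-\omega^b\|_{H^1(\Omega)^*}\le C(\varepsilon+\sqrt l)$. We conclude that $\varrho(a,b)\le C\sqrt\varepsilon$.

The control $b$ is constant on the cubes of a lattice of mesh at least $\exp(-C\varepsilon^{-5d-10})$. For small $h$, we can choose $\varepsilon$ of order $|\log h|^{-1/(5d+10)}$ such that Remark 2.1 applies. For the remaining $h$, enlarge $C$. ∎

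**Corollary 4.2** *Let Assumption 1 hold, and let $j$ be Lipschitz on $\mathcal F$ with constant $L_j$. The minimum of (P) on any rounding grid of size $h\le1/2$ exceeds the infimum of (P) by at most $CL_j|\log h|^{-1/(10d+20)}$.*

*Proof* Apply Theorem 4.1 to a minimizing sequence. ∎

## 5 Application to a polycrystal

Let $d=3$ and $m=1$. We consider the materials

$$
\xi_1=\operatorname{diag}(2,3,1),\qquad\xi_2=\operatorname{diag}(1,2,3),\qquad\xi_3=\operatorname{diag}(3,1,2),
$$

and the constant relaxed control $\alpha=(1/3,1/3,1/3)$. Its convex combination of the materials is $2I$. We show that this tensor is attainable in the limit, but only at a logarithmic rate.

Write $\xi_k=2I+\operatorname{diag}c_k$, where

$$
c_1=(0,1,-1),\qquad c_2=(-1,0,1),\qquad c_3=(1,-1,0).
$$

These vectors lie in the plane $\mathbb H=\{y:y_1+y_2+y_3=0\}$ and sum to zero. For a periodic field $z$ with values in $\mathbb H$, set

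$$
E(z)=\sum_{k=1}^3\sum_{p\ne0}\frac{p_k^2}{|p|^2}|\hat z_k(p)|^2.
$$

Then $\sqrt E$ is a seminorm, and $E(z)\le\|z\|^2$. For a control $b=2I+\operatorname{diag}z$, we have

$$
A(b)e_k\cdot e_k=b_Qe_k\cdot e_k+\min_{v\text{ periodic}}\int_Q2z_k\partial_kv+b\nabla v\cdot\nabla v.
$$

Since $I\le b\le3I$ and $\operatorname{tr}b=6$, it follows that

$$
A(b)\le b_Q,\qquad\tfrac13E(z)\le\operatorname{tr}(b_Q-A(b))=6-\operatorname{tr}A(b)\le E(z). \tag{5.1}
$$

Every $y\in\mathbb H$ can be written as $y=sc_k+tc_{k+1}$ with $s,t\ge0$, where indices are taken modulo 3. Define $\psi(y)=s+t$ and $\phi(y)=st$. The function $\phi$ vanishes on the three rays $[0,\infty)c_k$, and $3\phi=\psi^2-|y|^2/2$.

**Lemma 5.1** *Let $y\in\mathbb H$, $\tau\in\mathbb R$ and $k\in\{1,2,3\}$. Write $\delta f=\frac12(f(y+\tau c_k)+f(y-\tau c_k))-f(y)$. Then $(\delta\psi)^2\le9\,\delta\phi$.*

*Proof* The function $\psi$ is the maximum of three linear functions whose slopes along $c_k$ are $1$, $1$ and $-2$. Parametrize the line through $y$ as $y_0+tc_k$, where $y_0$ minimizes $\psi$ on it. With $t^-=\max\{-t,0\}$, we have on this line

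$$
\psi=\psi(y_0)+t+3t^-,\qquad\phi=\text{affine}+2\psi(y_0)\,t^-+(t^-)^2.
$$

The function $t^-$ is nonnegative and convex, and $\psi(y_0)\ge0$. Hence $\delta\phi\ge\delta\big((t^-)^2\big)\ge(\delta t^-)^2=(\delta\psi)^2/9$. ∎

**Lemma 5.2** *Let $z:Q\to\mathbb H$ be measurable, and suppose that on each pixel of side $1/N$ it takes values in one of the segments $[0,1]c_k$. Suppose also that $\int_Q\psi(z)-\psi(z_Q)\ge\mu>0$. For $N\ge N_0(\mu)$,*

$$
E(z)\ge\frac{c(\mu)}{(\log N)^2\log\log N}.
$$

*Proof* Extend $z$ periodically and translate $Q$ by a uniformly distributed vector. Bisect the translated cube repeatedly, using the directions $1,2,3$ in cyclic order, for $n=3\lceil2\log_2N\rceil$ steps. Let $z^i$ be the averages of $z$ on the boxes after step $i$. Below, $\mathbb E$ denotes the average over both the translation and the point.

At a bisection in direction $k$, the martingale $z^i$ has increments $\pm\Delta$ on the two halves. Write $\Delta=\tau c_k+\Delta^\perp$ with $\Delta^\perp\perp c_k$. Since $c_k$ spans $\{y\in\mathbb H:y_k=0\}$, we have $|\Delta^\perp|\le C|\Delta_k|$. Let $y^i$ be the martingale that starts at $z_Q$ and has the increments $\pm\tau c_k$. Put $E'=\mathbb E|z^n-y^n|^2$.

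Lemma 5.1, the Cauchy–Schwarz inequality and telescoping give

$$
\mathbb E\,\psi(y^n)-\psi(z_Q)\le3\big(n\,\mathbb E\,\phi(y^n)\big)^{1/2}.
$$

Except on a set of measure $C/N$, each final box lies in one pixel. On such a box, $\phi(z^n)=0$, and $\psi(z^n)$ is the mean of $\psi(z)$. The function $\psi$ is Lipschitz, and $|\phi(y)-\phi(z)|\le C(|z|+|y-z|)|y-z|$. Therefore

$$
\mu-C/N-C\sqrt{E'}\le C\Big(n\big(1/N+\sqrt{E'}+E'\big)\Big)^{1/2}.
$$

For large $N$, this implies $E'\ge c(\mu)n^{-2}$.

It remains to bound $E'$ by $E(z)$. By orthogonality, $E'$ is at most $C$ times the sum of $\mathbb E\Delta_k^2$ over all steps. Consider a bisection in direction $k$ of boxes with sides comparable to $l$. The average over translations gives $\mathbb E\Delta_k^2=\sum_p|\hat z_k(p)|^2|H_l(p)|^2$. Here $H_l$ is the Fourier transform of the corresponding Haar function, normalized in $L^1$. Its product form shows that

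$$
|H_l(p)|\le C\min\{l|p_k|,\,(l|p_k|)^{-1}\}\prod_{i\ne k}\min\{1,\,(l|p_i|)^{-1}\}.
$$

Let $\vartheta=|p_k|/|p|$. Splitting the sum over dyadic $l$ at $1/|p|$ and $1/|p_k|$, we obtain

$$
\sum_l|H_l(p)|^2\le C\vartheta^2\log(e/\vartheta)\le C\vartheta^2\log n+Cn^{-3}.
$$

The last inequality follows by distinguishing $\vartheta\ge n^{-3}$ and $\vartheta<n^{-3}$. Thus $E'\le CE(z)\log n+Cn^{-3}$, which proves the claim. ∎

**Theorem 5.3** *For the three materials above and all sufficiently large $N$, the following statements hold.*

1. *On the periodic cell,*

$$
\frac c{(\log N)^2\log\log N}\le\min_{b\in\mathcal P(N)}|A(b)-2I|\le\frac{C(\log\log N)^4}{(\log N)^2}.
$$

2. *For $\Omega=(-1,2)^3$, the pair $(K(2I),\alpha)$ belongs to $\mathcal F$. Every control $b$ on the uniform grid of mesh $1/N$ satisfies*

$$
\|K(b)-K(2I)\|_{L^2\to L^2}+\|\omega^b-\alpha\|_{H^1(\Omega)^*}\ge\frac c{(\log N)^2\log\log N}. \tag{5.2}
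$$

*Proof* *Lower bound in 1.* Let $b=2I+\operatorname{diag}z$ and $\delta=|A(b)-2I|$. By (5.1), $E(z)\le C\delta$ and $|z_Q|\le C\delta$. We may assume that $\delta$ is small. Since $\psi(z)=1$, Lemma 5.2 applies with $\mu=1/2$.

*Upper bound in 1.* Let $1/\varepsilon$ be a large multiple of 3, and let $J=\lceil2\varepsilon^{-1}\log(1/\varepsilon)\rceil$. Divide $Q$ into three equal slabs, indexed by $t=0,1,2$. We describe the construction on slab $t$, which we denote by $R_0$.

Put $k(i)=i+t$ modulo 3. Let $\chi_i$ be the $\{0,1\}$-valued function of $x_{k(i)}$ that has period $\varepsilon^{10i}$ and equals one on the first $\varepsilon$-fraction of each period. Set $R_i=R_{i-1}\cap\{\chi_i=0\}$. Define $z=c_{k(i)}$ on $R_{i-1}\setminus R_i$ for $i\le J$, and $z=c_{k(J+1)}$ on $R_J$. By the cyclic choice on the three slabs, the resulting control has volume fractions exactly $\alpha$.

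We compare $z$ with

$$
y=\sum_{i=1}^J\mathbf 1_{R_{i-1}}(\chi_i-\varepsilon)\,c_{k(i)}.
$$

The partial sums of the $c_{k(i)}$ are bounded, so $|z-y|\le C\varepsilon$ outside $R_J$ and $|z-y|\le C$ on $R_J$. Since $|R_J|\le(1-\varepsilon)^J\le\varepsilon^2$, we have $\|z-y\|\le C\varepsilon$.

Consider the $i$-th summand, and write $k=k(i)$. Its $k$-th component vanishes. The set $R_{i-1}$ is a union of lattice cubes of side $\varepsilon^{10i-9}$. Cutting off in layers of relative width $\varepsilon^6$ gives a smooth $\zeta$ with $\|\zeta-\mathbf 1_{R_{i-1}}\|\le C\varepsilon^3$ and $|\nabla\zeta|\le C\varepsilon^{3-10i}$. Let $S(x_k)$ be a primitive of $\chi_i-\varepsilon$ with $|S|\le\varepsilon^{10i}$. For $r\ne k$,

$$
\partial_r(\zeta S')=\partial_k(S\,\partial_r\zeta)-\partial_r(S\,\partial_k\zeta).
$$

The seminorm $\sqrt E$ of this summand is therefore at most $C\varepsilon^3$. Summing over $i$ and over the slabs gives $\sqrt{E(z)}\le CJ\varepsilon^3+C\varepsilon\le C\varepsilon$. By (5.1), $|A(b)-2I|\le C\varepsilon^2$.

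The control has $\varepsilon^{-10J-1}\le\exp(C\varepsilon^{-1}\log^2(1/\varepsilon))$ pixels per side. Choose $\varepsilon$ of order $(\log\log N)^2/\log N$, with a sufficiently large constant, and apply Remark 2.1.

*Proof of 2.* The construction above and periodic homogenization [1] show that $(K(2I),\alpha)\in\mathcal F$. The convergence holds in our norms because $H^1(\Omega)$ embeds compactly into $L^2(\Omega)$.

Let $\delta$ be the left side of (5.2), which we may assume to be small. Write $b=2I+\operatorname{diag}z$, so that $\|z\|_{H^1(\Omega)^*}\le C\delta$. Choose $u_k\in C_c^\infty(\Omega)$ with $u_k=x_k$ on $Q$, and let $f_k=-2\Delta u_k$. For $v\in H^1_0(Q)$, use $u_k+v$ in the Dirichlet principle for $K(b)f_k$. This gives

$$
C\delta\ge\int_\Omega f_k\,(K(b)-K(2I))f_k\ge-\int_\Omega(\operatorname{diag}z)\nabla u_k\cdot\nabla u_k-2\int_Qz_k\partial_kv-3\|\nabla v\|^2.
$$

The first integral on the right is at most $C\delta$ in modulus. Scaling $v$ gives $|\int_Qz_k\partial_kv|\le C\sqrt\delta\,\|\nabla v\|$.

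Fix $\zeta\in C_c^\infty(Q,[0,1])$ with $\int\zeta\ge1/2$. For periodic $v$ with mean zero,

$$
\Big|\int_Q\zeta z_k\partial_kv\Big|=\Big|\int_Qz_k\partial_k(\zeta v)-z_kv\,\partial_k\zeta\Big|\le C\sqrt\delta\,\|\nabla v\|.
$$

Hence $E(\zeta z)\le C\delta$. Moreover, $|(\zeta z)_Q|\le C\delta$ and $\psi(\zeta z)=\zeta$. Lemma 5.2, applied to $\zeta z$ with $\mu=1/4$, proves (5.2). ∎

If $j$ is the distance to $(K(2I),\alpha)$, then the infimum of (P) is zero, while its minimum on the grid is bounded below by (5.2). Thus the logarithm in Corollary 4.2 is necessary as well.

## 6 Conclusion

Under Assumption 1, controls on a grid approximate all measurable material distributions at a rate that is a power of $1/|\log h|$. In this generality, no rounding algorithm can achieve a rate of a better type, even for a constant relaxed control. This contrasts with the algebraic rates of [11] in the compact setting.

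We have not determined the optimal exponent. For the G-closure in three dimensions, the worst-case exponent lies between $1/7$ and $2$. Our lower bound uses anisotropic materials and several loads, and it does not exclude faster rates for narrower classes of problems.

## A Auxiliary statements for Theorem 4.1

**Lemma A.1** *Let $\mathcal D_k$ be the cubes of side $2^{-k}$ in a translate of the dyadic system. For $z\in L^2(\mathbb R^d)$, we have $\sum_{k\ge0}\sum_{P\in\mathcal D_k}[z]_P^2\le C\|z\|^2$.*

*Proof* Let $\Delta_k$ be the difference of the averaging operators for $\mathcal D_{k+1}$ and $\mathcal D_k$. These are mutually orthogonal projections. For $P\in\mathcal D_k$, Poincaré's inequality gives $\|\Delta_{k+i}\psi\|_P\le C2^{-k-i}\|\nabla\psi\|_P$. Therefore

$$
[z]_P^2\le C\Big(\sum_{i\ge0}2^{-i}\|\Delta_{k+i}z\|_P\Big)^2\le C\sum_{i\ge0}2^{-i}\|\Delta_{k+i}z\|_P^2.
$$

Sum over $P$ and $k$. ∎

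**Lemma A.2** *Let $P$ have side $l$, let $z=(\nabla u,\sigma)$ with $-\operatorname{div}\sigma=f$, and define $\eta_P$ as in (4.1). Let $w\in H^1(P)$, and let $\pi\in L^2(P)$ satisfy $-\operatorname{div}\pi=f'\in L^2(P)$. Then*

$$
\Big|\int_P(\sigma-\sigma_P)\cdot\nabla w\Big|\le C\eta_P\|\nabla w\|_P,\qquad
\Big|\int_P(\nabla u-(\nabla u)_P)\cdot\pi\Big|\le C\eta_P\big(\|\pi\|_P+l\|f'\|_P\big).
$$

*Proof* Choose $\zeta\in C_c^\infty(P,[0,1])$ with $\zeta=1$ outside $\Sigma_P$ and $|\nabla^i\zeta|\le C(\lambda l)^{-i}$ for $i=1,2$. The parts of both integrals that carry the factor $1-\zeta$ are controlled by $\|z-z_P\|_{\Sigma_P}$.

For the first estimate, assume $w_P=0$. Then

$$
\int_P\zeta(\sigma-\sigma_P)\cdot\nabla w=\int_P\zeta f\cdot w-\int_P(\sigma-\sigma_P)\cdot(w\otimes\nabla\zeta).
$$

The claim follows from $\|w\|_P\le Cl\|\nabla w\|_P$ and $l\|\nabla(w\otimes\nabla\zeta)\|_P\le C\lambda^{-2}\|\nabla w\|_P$.

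For the second estimate, let $v$ have mean zero and gradient $\nabla u-(\nabla u)_P$. By the standard solvability of the divergence equation on a cube, there is $\psi\in H_0^1(P)$ with $\operatorname{div}\psi=v$ and $\|\nabla\psi\|_P\le C\|v\|_P$. Testing $\nabla v$ with $\psi$ gives $\|v\|_P\le Cl[z]_P$. The claim now follows from

$$
\int_P\zeta\nabla v\cdot\pi=\int_P\zeta v\cdot f'-\int_P(v\otimes\nabla\zeta)\cdot\pi.\qquad∎
$$
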